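# Search-Trajectory Optimization with Short-Range Sensors: How Many Target Scenarios Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the number of quadrature nodes needed to discretize a planar search-trajectory optimization problem with order $1/\varepsilon$ searchers, each carrying a smooth radial sensor of small range $\varepsilon$. Suppose that the searchers have a bounded turning rate and a constant speed exceeding that of the targets, and that the target trajectories depend nondegenerately on $d\ge2$ random parameters. For $\varepsilon^{-3/2}\le M\le c\varepsilon^{-d}$, we prove that the smallest uniform error attainable with $M$ nodes and arbitrary real weights is of order $(M\varepsilon^{3/2})^{-1/2}$, both for the objective function and for its gradient, averaged over the searchers. Monte Carlo sampling attains this order. For a stationary target distributed uniformly on a square and $1\ll M\ll\varepsilon^{-2}$, every plan that is globally optimal under Simpson's rule has a true detection probability that tends to zero.

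**Keywords** Search theory · Parameter-distributed optimal control · Consistent approximations · Optimal quadrature · Sample average approximation

**Mathematics Subject Classification** 49M25 · 65D32 · 90B40

## 1 Introduction

We consider a team of searchers looking for targets whose trajectories are known once a random parameter is known. To optimize the searchers' trajectories, one replaces the distribution of the parameter by finitely many weighted nodes, or scenarios. When the sensors see only a small part of the search area, an optimizer can steer the searchers toward the scenarios and neglect the space between them. We ask how many scenarios are needed to keep the discretized problem accurate, and where to place them.

The model is that of Foraker, Royset, and Kaminer [1]. They treat a two-dimensional parameter by Simpson's rule, reserve Monte Carlo methods for higher dimensions, and prove consistency in the sense of Polak [2]. Their proof rests on bounds for the errors in the objective function and its gradient that are uniform over plans [1, Proposition 4.6]. Consistency results for other quadrature rules and for random samples appear in [3,4], and rates of order $M^{-1/2}$ for regularized control-affine problems appear in [5,6]. These studies keep the problem data fixed. Their constants do not identify the effect of the sensor range and the team size, and they give no lower bound valid for all rules.

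We let the sensor range $\varepsilon$ tend to zero, with order $1/\varepsilon$ searchers. Under the assumptions of Sect. 3, the critical number of nodes is $M_\varepsilon=\varepsilon^{-1-1/m}$, where $m$ is the number of bounded derivatives of a searcher's position. A bounded turning rate corresponds to $m=2$. For $M\ge M_\varepsilon$, random nodes give uniform errors of order at most $(M_\varepsilon/M)^{1/2}$. Our main result is a matching lower bound for every rule with at most $c\varepsilon^{-d}$ nodes, where $d$ is the dimension of the parameter. The rule may have negative weights and may be tailored to all the problem data. In particular, for turn-rate-limited searchers, Monte Carlo sampling is order-optimal in this range even when $d=2$. In a basic two-dimensional example, it needs order $\varepsilon^{-3/2}$ nodes, whereas Simpson's rule needs order $\varepsilon^{-2}$.

The exponent is foreshadowed by work on the number of random points that a smooth curve can visit [7,8]. Our weaving maneuvers resemble the beads of [8]. Those results concern random points, whereas we must handle arbitrary nodes and weights. For this purpose, we use the exponential form of the objective function: two searchers that weave along the same lane with correlated signs produce, on average, a Riesz product. We combine this observation with the mixed-norm inequality of Littlewood [9], familiar from the Gale–Berlekamp switching game. The use of empty cells and Riesz products in lower bounds goes back to Roth [10] and Halász [11]. The upper bound uses standard empirical process tools.

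The paper proceeds as follows. Section 2 states the model, and Sect. 3 gives the assumptions and relates the errors to optimality conditions. Section 4 treats random nodes, arbitrary nodes, and Simpson's rule. Section 5 concludes, and the Appendix states the tools that we use.

## 2 Model Formulation and Notation

There are $L$ targets, with positions $y^l(t;\alpha)\in\mathbb R^2$, $t\in[0,1]$. The parameter $\alpha$ has density $\phi$ on a compact box $A\subset\mathbb R^d$, $d\ge2$. We denote its distribution by $\pi$ and write $\pi g:=\int_Ag\phi\,d\alpha$.

For fixed $\kappa>0$ and $\varepsilon\in(0,1]$, there are $K:=\lceil\kappa/\varepsilon\rceil$ identical searchers, governed by
$$\dot x^k(t)=h(x^k(t),u^k(t)),\qquad x^k(0)=\xi^k\in\mathbb R^2\times\Xi,\qquad u^k(t)\in U_c .$$
Here, $\Xi$ is closed and convex, and $U_c$ is compact and convex. The first two components of $x^k$ form the position $p^k$, on which $h$ does not depend. As in [1], the initial position is a decision variable. We call a feasible $p^k(\cdot)$ a *track*, and we call $\eta=(\eta^1,\dots,\eta^K)$, with feasible $\eta^k=(\xi^k,u^k)$, a *plan*. We use the norm $\|\eta^k\|^2:=\|\xi^k\|^2+\|u^k\|_{L_2}^2$.

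A searcher at $p$ detects a target at $y$ at the rate $\varepsilon^{-1}\rho((p-y)/\varepsilon)$. For a family $g=(g^{k,l})$ of functions of time, let
$$\mathcal S[g]:=\frac1\varepsilon\sum_{k=1}^K\sum_{l=1}^L\int_0^1g^{k,l}(t)\,dt,\qquad\text{and let}\qquad \zeta^{k,l}(t):=\frac{p^k(t)-y^l(t;\alpha)}{\varepsilon}.$$
The *exposure* is $z(\alpha):=\mathcal S[\rho(\zeta)]$. Given $\alpha$, no target is detected with probability $F(\alpha):=e^{-z(\alpha)}$. The problem is to minimize $f(\eta):=\pi F$ over all plans.

A *rule* with $M$ nodes is a functional $Qg:=\sum_{i=1}^MW_ig(\alpha_i)$, with $\alpha_i\in A$ and $W_i\in\mathbb R$. It defines the approximate objective function $f_Q(\eta):=QF$. We do not discretize time. With $\nabla_k$ denoting the gradient with respect to $\eta^k$, we study
$$E_0(Q):=\sup_\eta|f(\eta)-f_Q(\eta)|,\qquad E_1(Q):=\sup_\eta\frac1K\sum_{k=1}^K\|\nabla_kf(\eta)-\nabla_kf_Q(\eta)\| .$$

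The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the fixed data, but not on $\varepsilon$, $M$, $Q$, or the plan.

## 3 Assumptions and Optimality Conditions

We impose conditions on the sensor, the targets, and the searchers, in that order.

**Assumption 3.1** The function $\rho:\mathbb R^2\to[0,\infty)$ is four times continuously differentiable, is a nonincreasing function of the norm of its argument, and is positive exactly on the open unit disk.

**Assumption 3.2** The density $\phi$ is continuous, and each $y^l$ is continuously differentiable on $[0,1]\times A$, with $\|\dot y^l\|\le w$. Moreover,

(i) the random vector $y^l(t;\alpha)$ has a density on $\mathbb R^2$ that is bounded uniformly in $t$ and $l$, and

(ii) there is an interior point $\alpha_0$ of $A$ such that $\phi(\alpha_0)>0$, $y^1(t;\alpha_0)\ne y^l(t;\alpha_0)$ for all $t$ and all $l\ge2$, and $\bigcap_t\ker y^1_\alpha(t;\alpha_0)=\{0\}$.

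The kernel condition says that the first target's trajectory determines $\alpha$ to first order. A single target with unknown initial position and known drift satisfies the assumption with $d=2$. One with unknown initial position and unknown constant velocity satisfies it with $d=4$.

**Assumption 3.3** The function $h$ has bounded, Lipschitz continuous partial derivatives. There are an integer $m\ge1$, a speed $v>w$, and a constant $C_0$ with the following properties.

(i) Every track lies in $W^{m,\infty}$, and its derivatives of orders $1,\dots,m$ are bounded by $C_0$.

(ii) For every sufficiently small $a>0$, there are a partition of $[0,1]$ into intervals $T_j$ of common length $\tau\le C_0a^{1/m}$ and Lipschitz functions $\lambda,\mu$ such that
$$\lambda(0)=0,\qquad|\dot\lambda-v|\le C_0a,\qquad0\le\mu\le a,$$
with $\mu=0$ at the ends and $\mu=a$ on the middle half of each $T_j$. For all signs $s_j=\pm1$, every rigid motion of the curve equal to $(\lambda(t),s_j\mu(t))$ on $T_j$ is a track.

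(iii) For every track $p$ and all $l$, $\alpha$, and $a>0$, the set $\{t:\|p(t)-y^l(t;\alpha)\|\le a\}$ has measure at most $C_0a$.

Part (ii) lets a searcher weave to either side of a line. Part (iii) excludes hovering and is needed only for the upper bound on $E_1$. We set
$$M_\varepsilon:=\varepsilon^{-1-1/m}.$$

**Proposition 3.1** *Let $m\ge2$, $v>w$, and $\bar u>0$. Assumption 3.3 holds for*
$$\dot p=v(\cos\vartheta,\sin\vartheta),\qquad\vartheta^{(m-1)}=u,\qquad|u|\le\bar u,$$
*with free initial position and heading and with $\dot\vartheta(0),\dots,\vartheta^{(m-2)}(0)\in[-\bar u,\bar u]$.*

*Proof* Part (i) is immediate. For (iii), divide $[0,1]$ into a bounded number of intervals on each of which the component of $\dot p$ along some fixed direction is at least $(v+w)/2$. The same component of $p-y^l$ then increases at rate at least $(v-w)/2$.

For (ii), take a smooth $\chi$ supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. For a constant $R\ge1$, take $\tau\in[Ra^{1/m},2Ra^{1/m}]$ with $1/\tau$ an integer. On $T_j=[j\tau,(j+1)\tau]$, set
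$$\mu(t)=a\chi(t/\tau-j),\qquad\vartheta=\arcsin(s_j\dot\mu/v),\qquad\dot\lambda=(v^2-\dot\mu^2)^{1/2}.$$
For small $a$, we have $|\dot\lambda-v|\le Ca^2/\tau^2\le Ca$ and $|\vartheta^{(m-1)}|\le Ca/\tau^m\le CR^{-m}$, with $C$ independent of $R$. A large $R$ makes the control feasible. ∎

The case $m=2$ is the Dubins vehicle. Direct control of the velocity, $\dot p=u$ with $\|u\|\le\bar u$ and $\bar u>w$, satisfies (i) and (ii) with $m=1$.

We next bound the derivatives of the exposure. Let $N:=\mathcal S[\mathbf 1_{\{\|\zeta\|\le2\}}]$. Assumption 3.2(i) gives
$$\pi N\le CK\varepsilon\le C.\tag{1}$$
Since $1-f\le\pi z\le C\pi N$, a team of size $o(1/\varepsilon)$ would have vanishing detection probability. This explains our choice of $K$.

**Lemma 3.1** *Suppose that Assumption 3.1 holds. If $\|\tilde\zeta^{k,l}(t)-\zeta^{k,l}(t)\|\le1$ for all $k,l,t$, and $\tilde z:=\mathcal S[\rho(\tilde\zeta)]$, then*
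$$\mathcal S[\|\nabla^j\rho(\tilde\zeta)\|]\le C\tilde z^{\,1-j/4}N^{j/4},\qquad j=1,2,3,4.$$

*Proof* Fix $x=\|x\|e\in\mathbb R^2$, with $e$ a unit vector, and let $r>0$. On the half-disk $\{x+rx':\|x'\|\le1,\ \langle x',e\rangle\ge0\}$, we have $0\le\rho\le\rho(x)$. The cubic Taylor polynomial of $\rho$ at $x$ is therefore bounded there by $\rho(x)+Cr^4$. Equivalence of norms on cubic polynomials yields
$$r^j\|\nabla^j\rho(x)\|\le C(\rho(x)+r^4),\qquad j\le3.$$
Taking $r=\rho(x)^{1/4}$, or letting $r\to0$ if $\rho(x)=0$, gives $\|\nabla^j\rho\|\le C\rho^{1-j/4}$. Also, $\nabla^4\rho$ is bounded. All derivatives of $\rho$ vanish at $\tilde\zeta$ unless $\|\zeta\|\le2$, so Hölder's inequality completes the proof. ∎

Given a variation $\delta\eta^k$, let $\psi^k$ be the position component of the solution of the linearized dynamics. Gronwall's inequality gives $\|\psi^k\|_{W^{1,2}}\le C\|\delta\eta^k\|$. As in [1, Sect. 3], $f$ and $f_Q$ are Gâteaux differentiable. Their differentials are
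$$\varepsilon^{-1}\pi H\quad\text{and}\quad\varepsilon^{-1}QH,\qquad\text{where }H:=-e^{-z}\,\mathcal S[\langle\nabla\rho(\zeta),\psi\rangle].\tag{2}$$
The optimality function of [1] is
$$\theta(\eta):=\inf_{\eta'}\sum_{k=1}^K\Big(\langle\nabla_kf(\eta),\eta'^k-\eta^k\rangle+\tfrac12\|\eta'^k-\eta^k\|^2\Big),$$
where $\eta'$ ranges over plans. We define $\theta_Q$ in the same way from $f_Q$. Both functions are nonpositive, and their zeros are the stationary points.

**Proposition 3.2** *Suppose that Assumptions 3.1, 3.2(i), and 3.3(i) hold. A global minimizer $\hat\eta$ of $f_Q$ satisfies $f(\hat\eta)\le\inf f+2E_0(Q)$. A stationary point $\hat\eta$ of $f_Q$ satisfies $\theta(\hat\eta)/K\ge-CE_1(Q)$.*

*Proof* The first claim is immediate. By (2) and Assumption 3.2(i), $\|\nabla_kf\|\le C$. The infimum defining $\theta$ separates over $k$, so it can be restricted to $\|\eta'^k-\eta^k\|\le2\|\nabla_kf\|\le C$. Inserting such $\eta'$ in $\theta_Q$ gives $\theta_Q\le\theta+CKE_1(Q)$. ∎

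## 4 Discretization and Error Bounds

We first bound the errors of random nodes. We then prove the matching lower bound and compare with Simpson's rule.

### 4.1 Random Nodes

Let $\hat Q$ be the rule with weights $1/M$ and independent nodes drawn from $\pi$. Let $\mathcal F$ be the class of functions $F$ generated by plans. Let $\mathcal H$ be the class of functions $H$ generated by plans and by variations with all $\|\delta\eta^k\|\le1$. Brackets are defined in the Appendix.

**Lemma 4.1** *Suppose that Assumptions 3.1, 3.2(i), and 3.3(i) hold. For $\delta\in(0,1]$, each of $\mathcal F$ and $\mathcal H$ can be covered by $\exp(CM_\varepsilon/\delta)$ brackets of $L_2(\pi)$-size at most $C\delta$.*

*Proof* Let $\mathcal T$ consist of the tracks that come within distance 3 of the bounded set of possible target positions, together with one track that does not. Replacing any other track by this last one leaves $F$, $H$, and $N$ unchanged. The set $\mathcal T$ is bounded in $W^{m,2}$.

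By (A1), $\mathcal T$ has an $\varepsilon\delta$-net in the supremum norm of cardinality $\exp(C(\varepsilon\delta)^{-1/m})$. Similarly, the functions $\psi^k$ have a $\delta$-net of cardinality $\exp(C/\delta)$. The product of these nets over the $K$ searchers has at most $\exp(CM_\varepsilon/\delta)$ elements.

Join a net element to any $(p,\psi)$ that it approximates by a line segment, parameterized by $s\in[0,1]$. Along the segment, $\|\partial_s\zeta\|\le\delta$, $\|\partial_s\psi\|\le\delta$, and $\|\psi\|\le C$. With $N$ computed at the net element, Lemma 3.1 gives
$$|\partial_sF|\le C\delta e^{-z}z^{3/4}N^{1/4},\qquad|\partial_sH|\le C\delta e^{-z}\big(z^{3/2}N^{1/2}+z^{1/2}N^{1/2}+z^{3/4}N^{1/4}\big).$$
Both expressions are at most $C\delta(1+N)^{1/2}$. Adding and subtracting this function at the net element gives a bracket, whose size is at most $C\delta$ by (1). ∎

**Theorem 4.1** *Suppose that Assumptions 3.1, 3.2(i), and 3.3(i) hold and that $M\ge M_\varepsilon$. Then,*
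$$\mathbb E\,E_0(\hat Q)\le C\sqrt{M_\varepsilon/M}.$$
*If Assumption 3.3(iii) also holds, then $\mathbb E\,E_1(\hat Q)$ obeys the same bound.*

*Proof* By Lemma 4.1, the bracketing integrals of $\mathcal F$ and $\mathcal H$ are at most $C\sqrt{M_\varepsilon}$. Since $0\le F\le1$, (A2) proves the first claim.

For the second claim, we first show that
$$\mathbb E\sup_\eta\hat QN\le C.\tag{3}$$
Take an $\varepsilon$-net of $\mathcal T$ consisting of $\exp(C\varepsilon^{-1/m})$ tracks. For a track $p$ in the net, let
$$N_p(\alpha):=\varepsilon^{-1}\sum_l\big|\{t:\|p(t)-y^l(t;\alpha)\|\le3\varepsilon\}\big|.$$
Then, $\hat QN\le K\max_p\hat QN_p$ for every plan. We have $N_p\le C$ by Assumption 3.3(iii) and $\pi N_p\le C\varepsilon$ by Assumption 3.2(i). Hence, $\mathbb E\exp(M\hat QN_p)\le\exp(CM\varepsilon)$. Jensen's inequality gives
$$M\,\mathbb E\max_p\hat QN_p\le C\varepsilon^{-1/m}+CM\varepsilon\le CM\varepsilon,$$
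which proves (3).

Let $\Lambda:=\sqrt{M/M_\varepsilon}$, and let $H_\Lambda$ be $H$ truncated to $[-\Lambda,\Lambda]$. Lemma 3.1 gives $|H|\le CN^{1/4}$. Thus, $\pi H^2\le C$ and
$$|H-H_\Lambda|\le H^2/\Lambda\le C(1+N)/\Lambda.$$
Truncation does not enlarge brackets. Applying (A2) to the truncated class, and (1) and (3) to the remainder, we obtain
$$\mathbb E\sup_{H\in\mathcal H}|\hat QH-\pi H|\le C\Big(\sqrt{M_\varepsilon/M}+\Lambda M_\varepsilon/M+1/\Lambda\Big)=3C\sqrt{M_\varepsilon/M}.$$
By (2), $E_1(\hat Q)$ equals this supremum divided by $K\varepsilon\ge\kappa$. ∎

### 4.2 Arbitrary Nodes and Weights

Throughout this subsection, Assumptions 3.1, 3.2, and 3.3(i), (ii) hold, and $\varepsilon$ is sufficiently small. We construct $d+1$ formations of searchers flying abreast, which we call *sweeps*. Sweeps $1,\dots,d$ locate the parameter to within order $\varepsilon$. Sweep 0 allows us to treat $E_0$ and $E_1$ together.

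Write $y:=y^1$, $\gamma:=(v-w)/2$, and $a:=(2+w/\gamma)\varepsilon$. Take $T_j,\tau,\lambda,\mu$ from Assumption 3.3(ii). Since $\mu$ rises by $a$ in time $\tau/4$ and speeds are bounded, $\tau\ge c\varepsilon$.

We first choose the directions. By Assumption 3.2(ii), there are times $t_q\in(0,1)$ and unit vectors $\omega_q\in\mathbb R^2$, $q=1,\dots,d$, such that the vectors $y_\alpha(t_q;\alpha_0)^\top\omega_q$ form a basis of $\mathbb R^d$. Since $v>w$, there are unit vectors $e_q$ with
$$\langle\omega_q,\ ve_q-\dot y(t_q;\alpha_0)\rangle=0.$$
Consider the map from a subset of $\mathbb R^{2d}$ to $\mathbb R^{2d}$ given by
$$\Psi(\alpha,t_1',\dots,t_d'):=\big(y(t_q';\alpha)-vt_q'e_q\big)_{q=1}^d .$$
Its derivative at $(\alpha_0,t_1,\dots,t_d)$ is invertible. Indeed, for a vector in the kernel, taking the inner product of the $q$th block with $\omega_q$ shows that the $\alpha$-component vanishes. The time components then vanish because $\dot y\ne ve_q$.

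Let $t_0:=1/2$. Choose a unit vector $e_0$ such that
$$y(t_0;\alpha_0)+v(t-t_0)e_0\ne y^l(t;\alpha_0)\qquad\text{for all }t\in[0,1],\ l\ge2.$$
This is possible because $\|y^l(t;\alpha_0)-y(t_0;\alpha_0)\|-v|t-t_0|$ is positive at $t_0$ and decreases strictly as $t$ moves away from $t_0$. Each $l$ therefore excludes at most two directions.

For $q=0,\dots,d$, let $n_q$ be $e_q$ rotated by a right angle, and let $o_q:=y(t_q;\alpha_0)-vt_qe_q$. We fix a small $\delta>0$ and a closed ball $V\subset A$ centered at $\alpha_0$, both independent of $\varepsilon$, such that:

- $(d+1)\delta\le\kappa$, $\pi(V)>0$, and $[t_q-\delta,t_q+\delta]\subset[0,1]$ for all $q$;
- $\Psi$ is injective with a Lipschitz inverse on $V\times\prod_{q=1}^d[t_q-\delta,t_q+\delta]$;
- for all $\alpha\in V$, $t\in[0,1]$, and $l\ge2$,
$$\|y(t;\alpha)-y(t;\alpha_0)\|\le\delta/8,\quad\|y^l(t;\alpha)-y(t;\alpha)\|\ge\delta,\quad\|y^l(t;\alpha)-o_0-vte_0\|\ge4\delta.\tag{4}$$

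Sweep $q$ has an origin $b_q=o_q+\beta_qe_q+\beta_q'n_q$, with $|\beta_q|,|\beta_q'|\le\delta$, and $K':=\lfloor\delta/(8a)\rfloor$ lanes. A *leg* of the sweep is a pair $i=(k,j)$, consisting of a lane $k\in\{1,\dots,K'\}$ and an interval $T_j$. It can be flown in two ways:
$$p_i^\pm(t):=b_q+\lambda(t)e_q+(4ak\pm\mu(t))n_q,\qquad t\in T_j.$$
Any choice of signs along a lane gives a track. Let $I_q$ be the set of legs of sweep $q$; we regard these sets as disjoint. Let $z_i^\pm(\alpha)$ be the exposure produced by one searcher flying $p_i^\pm$ during $T_j$.

We say that $i=(k,j)\in I_q$ *marks* $\alpha\in V$ if there is a time $t^*$ in the middle half of $T_j$, with $|t^*-t_q|\le\delta$, at which $y(t^*;\alpha)-p_i^+(t^*)$ is orthogonal to $e_q$ and has length at most $\varepsilon/4$. Let $G_i$ be the set of parameters marked by $i$, and put
$$G:=\bigcap_{q=0}^d\bigcup_{i\in I_q}G_i,\qquad G_{\mathbf i}:=G_{i_1}\cap\dots\cap G_{i_d}\quad\text{for }\mathbf i\in I_1\times\dots\times I_d.$$

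Finally, a *squad* consists of one searcher in each lane of sweep 0, with all signs positive. Let $F_0$ be its conditional nondetection probability, and let $F_0'$ be that of the squad translated by $2an_0$.

**Lemma 4.2** *The origins can be chosen so that the following statements hold.*

*(i) $\pi(G)\ge c$.*

*(ii) For all $\alpha\in A$ and all $q$, at most $D$ legs $i\in I_q$ have $z_i^+(\alpha)+z_i^-(\alpha)>0$, where $D$ is independent of $\varepsilon$. Moreover, $z_i^\pm\le C$.*

*(iii) On $G_i$, $z_i^+\ge c$ and $z_i^-=0$. On $G$, $F_0\le1-c$ and $F_0'=1$.*

*(iv) $\pi(G_i)\le C/M_\varepsilon$ and $\pi(G_{\mathbf i})\le C\varepsilon^d$.*

*Proof* (i) Fix $\alpha\in V$ and $q$, and write
$$y(t;\alpha)-o_q-\lambda(t)e_q=\chi_1(t)e_q+\chi_2(t)n_q.$$
Let $J:=[t_q-c_1\delta,t_q+c_1\delta]$, where $c_1:=\min\{1,1/(16(v+w))\}$. By (4), $|\chi_1|,|\chi_2|\le\delta/4$ on $J$. Also, $\dot\chi_1\le-\gamma$.

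The middle halves of the intervals $T_j$ occupy measure at least $c_1\delta/2$ in $J$. Their image under $\chi_1$ thus has measure at least $\gamma c_1\delta/2$. If $\beta_q=\chi_1(t^*)$ belongs to this image, then $\alpha$ is marked whenever
$$|\chi_2(t^*)-\beta_q'-4ak-a|\le\varepsilon/4\qquad\text{for some lane }k.$$
These values of $\beta_q'$ form $K'$ disjoint intervals of length $\varepsilon/2$ in $[-\delta,\delta]$, of total length at least $c$.

Now choose all $\beta_q,\beta_q'$ independently and uniformly in $[-\delta,\delta]$. Each $\alpha\in V$ then belongs to $G$ with probability at least $c$. Fubini's theorem provides a choice of origins satisfying (i). The remaining statements hold for every choice.

(ii) All searchers in sweep $q$ have the same $e_q$-coordinate, and it gains on that of any target at rate at least $\gamma$. A target is therefore within range of the sweep only during an interval of length $2\varepsilon/\gamma$. This bounds $z_i^\pm$. The interval meets a bounded number of the $T_j$, and during it the target comes within range of a bounded number of lanes.

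(iii) Let $\alpha\in G_i$, with marking time $t^*$. For $|t-t^*|\le c\varepsilon$, we have $t\in T_j$ and $\|p_i^+(t)-y(t;\alpha)\|\le\varepsilon/2$. Hence, $z_i^+\ge c$. Applied to a leg of sweep 0, this also gives $F_0\le1-c$ on $G$.

The first target can be within range of the sweep only when $|t-t^*|\le\varepsilon/\gamma$. At such times, its $n_q$-coordinate, measured from the center line of lane $k$, differs from $a$ by at most $\varepsilon/4+w\varepsilon/\gamma$. It therefore lies in $[7\varepsilon/4,\ 2a-7\varepsilon/4]$. The same coordinate of $p_i^-$ lies in $[-a,0]$. When $q=0$, the coordinates of the translated squad lie in $[2a,3a]+4a\mathbb Z$. Thus, neither $p_i^-$ nor the translated squad sees the first target.

It remains to exclude the other targets. During $T_j$, the point $p_i^-$ stays within $C\tau$ of the first target, so it sees no other target by the second inequality in (4). The translated squad stays within $3\delta$ of $o_0+vte_0$, so it sees no other target by the third.

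(iv) Cut $T_j$ into $\lceil\tau/\varepsilon\rceil$ pieces of length at most $\varepsilon$. If $\alpha\in G_i$, then $\|y(t;\alpha)-p_i^+(t)\|\le C\varepsilon$ at the left endpoint of one of the pieces. Assumption 3.2(i) gives $\pi(G_i)\le C\tau\varepsilon\le C/M_\varepsilon$.

If $\alpha\in G_{\mathbf i}$, with marking times $t_q^*$ and lanes $k_q$, then
$$\big\|\Psi(\alpha,t_1^*,\dots,t_d^*)-(b_q+4ak_qn_q)_{q=1}^d\big\|\le C\varepsilon.$$
Since $\Psi$ has a Lipschitz inverse, $G_{\mathbf i}$ has diameter at most $C\varepsilon$. The density $\phi$ is bounded, so the last claim follows. ∎

We next convert the errors of a rule into a bound on a multilinear form. For $i\in I:=I_1\cup\dots\cup I_d$, let
$$\bar F_i:=\frac{e^{-z_i^+}+e^{-z_i^-}}2,\qquad g_i:=\tanh^2\frac{z_i^+-z_i^-}2,\qquad B:=(F_0-F_0')^2\prod_{i\in I}\bar F_i^{\,2}.$$
These functions are nonnegative. By Lemma 4.2(ii), (iii),
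$$B\ge c\ \text{ on }G,\qquad g_i\ge c\ \text{ on }G_i.\tag{5}$$
Given a rule $Q$, let $\nu:=Q-\pi$, $E:=\min\{E_0(Q),E_1(Q)\}$, and
$$X_{\mathbf i}:=\nu(B\,g_{i_1}\cdots g_{i_d}).$$

**Lemma 4.3** *For every $\sigma\in[-1,1]^I$,*
$$\Big|\sum_{\mathbf i}X_{\mathbf i}\,\sigma_{i_1}\cdots\sigma_{i_d}\Big|\le CE.$$

*Proof* Deploy two squads, and place two searchers in every lane of sweeps $1,\dots,d$. This uses $2(d+1)K'\le K$ searchers. Send the remaining ones out of range of all targets. Fix the signs in sweeps $1,\dots,d$, and let $F_1$ be the conditional nondetection probability of those sweeps.

Translating a squad by $2an_0$ changes only its initial positions, and all intermediate translations are feasible. By the definition of $E_0$ and by the mean value theorem, the resulting change in $f_Q-f$ is at most
$$\min\{2E_0(Q),\ 2aKE_1(Q)\}\le CE.$$
Translating the two squads in turn gives
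$$|\nu((F_0^2-F_0F_0')F_1)|\le CE,\qquad|\nu((F_0F_0'-F_0'^2)F_1)|\le CE.$$
Subtraction yields $|\nu((F_0-F_0')^2F_1)|\le CE$.

Now choose the signs at random, independently for different legs. On leg $i$, let the two searchers' signs $s,s'$ satisfy $\mathbb Es=\mathbb Es'=0$ and $\mathbb Ess'=\sigma_i$. Since
$$e^{-z_i^{s}}=\bar F_i\Big(1-s\tanh\frac{z_i^+-z_i^-}2\Big),$$
we have $\mathbb E\,e^{-z_i^s-z_i^{s'}}=\bar F_i^{\,2}(1+\sigma_ig_i)$. The function $F_1$ is the product of the factors $e^{-z_i^s-z_i^{s'}}$ over all legs. Averaging therefore gives
$$\Big|\nu\Big(B\prod_{i\in I}(1+\sigma_ig_i)\Big)\Big|\le CE.\tag{6}$$

For $i\in I_q$, replace $\sigma_i$ in (6) by $r_q\sigma_i$, where $r\in[-1,1]^d$. By Lemma 4.2(ii), the expression inside the absolute value is a polynomial of degree at most $D$ in each $r_q$. Its coefficient of $r_1\cdots r_d$ is the sum in the statement. Markov's inequality (A3), applied in each variable, bounds this coefficient by $D^{2d}CE$. ∎

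We can now prove the main result.

**Theorem 4.2** *Suppose that Assumptions 3.1, 3.2, and 3.3(i), (ii) hold. There are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $1\le M\le c\varepsilon^{-d}$, every rule $Q$ with $M$ nodes satisfies*
$$\min\{E_0(Q),E_1(Q)\}\ge c\min\Big\{1,\sqrt{M_\varepsilon/M}\Big\}.$$

*Proof* Write $\mathbf i=(i,\mathbf j)$, with $i\in I_1$ and $\mathbf j\in I_2\times\dots\times I_d$. In Lemma 4.3, choose the signs on $I_1$ to maximize the sum. Take the remaining signs first all equal to one, and then independent and uniform. Using (A4) in the second case, we obtain
$$\sum_i\Big|\sum_{\mathbf j}X_{i\mathbf j}\Big|\le CE,\qquad\sum_i\Big(\sum_{\mathbf j}X_{i\mathbf j}^2\Big)^{1/2}\le CE.\tag{7}$$

Call $\mathbf i$ *occupied* if $g_{i_1}\cdots g_{i_d}$ is nonzero at some node, and *empty* otherwise. By Lemma 4.2(ii), at most $D^dM$ tuples are occupied. For $R>0$, call $i\in I_1$ *heavy* if more than $R$ tuples $(i,\mathbf j)$ are occupied, and *light* otherwise. At most $D^dM/R$ legs are heavy.

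Remove from $G$ the sets $G_{\mathbf i}$ with $\mathbf i$ occupied and the sets $G_i$ with $i$ heavy. By Lemma 4.2(iv), this removes probability at most
$$CM\varepsilon^d+CM/(RM_\varepsilon).$$
Let $R:=C_1M/M_\varepsilon$, with $C_1$ a sufficiently large constant, and let $M\varepsilon^d$ be at most a sufficiently small constant. By Lemma 4.2(i), the remaining part of $G$ has probability at least $c$. It is covered by the sets $G_{i\mathbf j}$ with $i$ light and $(i,\mathbf j)$ empty.

For an empty tuple, the rule contributes nothing to $X_{\mathbf i}$. Hence, by (5),
$$-X_{\mathbf i}=\pi(Bg_{i_1}\cdots g_{i_d})\ge c\,\pi(G\cap G_{\mathbf i}).$$
Summing, and then using the Cauchy–Schwarz inequality and (7), we find that
$$c\le\sum_{i\text{ light}}\ \sum_{\mathbf j:\,(i,\mathbf j)\text{ empty}}(-X_{i\mathbf j})\le\sum_{i\text{ light}}\Big(\Big|\sum_{\mathbf j}X_{i\mathbf j}\Big|+\sum_{\mathbf j:\,(i,\mathbf j)\text{ occupied}}|X_{i\mathbf j}|\Big)\le C(1+\sqrt R)E.$$
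The theorem follows from the choice of $R$. ∎

**Corollary 4.1** *Suppose that Assumptions 3.1–3.3 hold and that $d>1+1/m$, which is automatic for $m\ge2$. For small $\varepsilon$ and $M_\varepsilon\le M\le c\varepsilon^{-d}$, the infima of $E_0$ and $E_1$ over rules with $M$ nodes both lie between constant multiples of $\sqrt{M_\varepsilon/M}$. For an arbitrary budget $M=M(\varepsilon)$, each infimum tends to zero as $\varepsilon\to0$ if and only if $M/M_\varepsilon\to\infty$.*

*Proof* Combine Theorems 4.1 and 4.2. For the last claim, note that if $M/M_\varepsilon$ stays bounded along a sequence, then eventually $M\le c\varepsilon^{-d}$ along that sequence. ∎

For $m=1$ and $d=2$, Theorem 4.2 shows that no rule with $o(\varepsilon^{-2})$ nodes is uniformly accurate. The saving from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$ is thus due to the limit on the turning rate.

### 4.3 Simpson's Rule

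We conclude with an example in which the optimizer exploits the nodes. Let $L=1$, $A=[0,1]^2$, $\phi=1$, and $y^1(t;\alpha)=\alpha$. Let the searchers be the Dubins vehicles of Proposition 3.1, with $v=1$. For even $n$, let $Q_n$ be the composite Simpson's rule with $n$ subintervals on each axis, so that $M=(n+1)^2$. The Arzelà–Ascoli theorem, applied to the headings and the relevant initial positions, shows that $f_{Q_n}$ has global minimizers.

**Theorem 4.3** *Consider this example under Assumption 3.1.*

*(i) $E_0(Q_n)\le C(n\varepsilon)^{-4}$.*

*(ii) Let $\varepsilon\to0$ and $n\to\infty$, with $n\varepsilon\to0$. Any global minimizers $\hat\eta$ of $f_{Q_n}$ satisfy*
$$f_{Q_n}(\hat\eta)\to0\qquad\text{and}\qquad f(\hat\eta)\to1,$$
*although the optimal value of $f$ stays bounded away from one.*

*Proof* (i) The chain rule and Lemma 3.1 bound the fourth derivatives of $F$ with respect to $\alpha$ by $C\varepsilon^{-4}N$. Apply (A5) on each cell of the rule, sum, and use (1).

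(ii) Flying $\min\{K,\lfloor1/\varepsilon\rfloor\}$ parallel tracks across $A$, spaced $\varepsilon$ apart, gives exposure at least $c$ on a set of area at least $c$. Hence, $\inf f\le1-c$.

Let $z_*:=\int_{\mathbb R}\rho(s,0)\,ds$. Assign $\lfloor K/(n+3)\rfloor$ searchers to each of the $n+1$ rows of nodes and to each of the two vertical sides of $A$. Every node, including the corners, receives exposure at least
$$\bar z:=z_*\lfloor K/(n+3)\rfloor\to\infty.$$
The weights are positive and sum to one, so $f_{Q_n}(\hat\eta)\le e^{-\bar z}\to0$.

Every weight is at least $1/(9M)$. For the plan $\hat\eta$, Jensen's inequality gives $\exp(-M^{-1}\sum_iz(\alpha_i))\le9e^{-\bar z}$. Consequently,
$$\sum_iz(\alpha_i)\ge(1-o(1))z_*Kn.\tag{8}$$

Call a maximal time interval during which a searcher is within distance $\varepsilon$ of a node a *visit*. While $\|p-\alpha_i\|\le1/(2\bar u)$, the second time derivative of $\|p-\alpha_i\|^2/2$ is at least $1/2$. A visit therefore lasts at most $3\varepsilon$, and a searcher must move to distance $1/(2\bar u)$ from a node before visiting it again. During a visit, the velocity component along the initial heading is at least $\cos(3\bar u\varepsilon)$. Since $\rho$ is radially nonincreasing, the visit contributes at most $(1+o(1))z_*$ to (8).

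It follows that there are at least $(1-o(1))Kn$ visits, and hence at least $(1-o(1))Kn$ gaps between consecutive visits by the same searcher. Each gap lasts at least $1/n-2\varepsilon=(1-o(1))/n$, and the total flying time is $K$. Thus, only $o(Kn)$ gaps last longer than $6/(5n)$, and the other gaps take total time $(1-o(1))K$.

A gap of duration at most $6/(5n)$ joins visits to distinct nodes less than $\sqrt2/n$ apart. These nodes are adjacent on a grid line. Since $\|\ddot p\|\le\bar u$, the searcher stays within $\varepsilon+\bar u/n^2$ of that line during the gap.

The points of $A$ within $2\varepsilon+\bar u/n^2$ of a grid line have area $O(n\varepsilon+1/n)=o(1)$. The rest of $A$ receives exposure only during the remaining flying time, which is $o(K)$. The integral of $z$ over that part is therefore at most $o(K)\,\varepsilon\|\rho\|_{L_1}=o(1)$. Since $1-F\le\min\{1,z\}$, we conclude that $f(\hat\eta)\to1$. ∎

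For instance, let $M$ be of order $\varepsilon^{-7/4}$. A plan optimized under Simpson's rule then has a true detection probability tending to zero. By Theorem 4.1 and Proposition 3.2, a plan optimized on the same number of random nodes has an expected optimality gap of $O(\varepsilon^{1/8})$.

Part (i) also shows that Theorem 4.2 needs some upper limit on $M$. In this example, Simpson's rule has error $E_0=o(\sqrt{M_\varepsilon/M})$ once $M\gg\varepsilon^{-13/6}$.

## 5 Conclusions

For order $1/\varepsilon$ turn-rate-limited searchers with sensor range $\varepsilon$, and under the assumptions of Sect. 3, the objective function and the averaged gradient can be approximated uniformly with vanishing error exactly when the number of scenarios grows faster than $\varepsilon^{-3/2}$. This threshold does not depend on the dimension $d\ge2$ of the parameter. From the threshold up to $c\varepsilon^{-d}$ nodes, no rule improves on Monte Carlo sampling by more than a constant factor. In the example of Sect. 4.3, Simpson's rule with $1\ll M\ll\varepsilon^{-2}$ nodes predicts almost certain detection for optimal plans that almost certainly fail.

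The lower bound concerns uniform errors, which are the quantities behind the consistency theory of [1]. It does not exclude a smaller optimality gap for a rule designed around a known solution. We have not determined the optimal constants, the effect of time discretization, or the optimal order for more than $c\varepsilon^{-d}$ nodes.

## Appendix: Auxiliary Results

**(A1)** [12] Let $m\ge1$. For $\delta\in(0,1]$, a bounded subset of $W^{m,2}([0,1];\mathbb R^2)$ has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-1/m})$ elements. The net can be taken inside the set.

**(A2)** [13, Lemma 3.4.2] A *bracket* is a set $\{g:g_-\le g\le g_+\}$, and its size is $\|g_+-g_-\|_{L_2(\pi)}$. Let $\mathcal G$ be a class of measurable functions with $\pi g^2<b^2$ and $|g|\le\Lambda$. Let $N_{[\,]}(\delta)$ be the number of brackets of size $\delta$ needed to cover $\mathcal G$, and define the bracketing integral $\mathcal J:=\int_0^b(1+\log N_{[\,]}(\delta))^{1/2}d\delta$. Then, with a universal constant and with outer expectation if necessary,
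$$\mathbb E\sup_{g\in\mathcal G}|\hat Qg-\pi g|\le C\Big(\frac{\mathcal J}{\sqrt M}+\frac{\Lambda\mathcal J^2}{b^2M}\Big).$$

**(A3)** (Markov's inequality) A real polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le D^2\max_{[-1,1]}|P|$.

**(A4)** (Multiple Khinchin inequality) Let $Y=\sum_{\mathbf j}x_{\mathbf j}\sigma_{j_1}\cdots\sigma_{j_r}$ be a real multilinear form in $r$ disjoint families of independent uniform signs. Then,
$$\mathbb E|Y|\ge3^{-r/2}\Big(\sum_{\mathbf j}x_{\mathbf j}^2\Big)^{1/2}.$$
Indeed, induction on $r$ and Minkowski's inequality give $\mathbb EY^4\le3^r(\mathbb EY^2)^2$, and Hölder's inequality gives $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$.

**(A5)** On a square of side $2/n$, the product Simpson's rule integrates $g\in C^4$ with error at most $Cn^{-4}\int\|\nabla^4g\|$, where the integral is over that square. This follows from the Bramble–Hilbert lemma [14] and scaling, because the rule is exact for cubic polynomials and $W^{4,1}$ embeds in the continuous functions in two dimensions.
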